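# The Role of the Relaxed Exponent in the Universal Consistency of Variable Kernel Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A variable kernel classifier gives each training instance a kernel whose width is proportional to its $k$-th nearest neighbor distance within its own class. Oyang et al. relaxed this model by replacing the dimension $m$ in the normalization of the kernels with a free exponent $\alpha$. This paper asks whether the relaxation changes which distributions can be learned, and proves that it does. Here universal consistency means convergence to the Bayes error for every atomless distribution on $\mathbb R^m$ with finitely many classes. For a continuous nonincreasing kernel $K$, a fixed exponent, a fixed width factor, and $k\to\infty$ with $k/n\to0$, the classifier is universally consistent if and only if $\alpha\ge m$ and $u^\alpha K(u)$ is nondecreasing and bounded. No integrable kernel qualifies when $\alpha=m$, whereas each Student kernel qualifies for exactly one $\alpha>m$. For the Gaussian kernel, no deterministic parameter schedule is universally consistent. If $\alpha$ is confined to a compact subset of $(0,\infty)$, a single five-class problem defeats even oracle tuning of all parameters. If $\alpha$ may grow, tuning on a validation sample is universally consistent.

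**Keywords:** variable kernel density estimation, data classification, universal consistency, nearest neighbors, singular distributions.

## I. INTRODUCTION

Kernel density estimates have long been used to construct classifiers. Given training instances $s_1,\dots,s_n\in\mathbb R^m$ with labels $y_1,\dots,y_n$, one estimates the density of each class, weights it by the size of the class, and assigns a query $v$ to the class with the largest value. In the variable kernel estimator of Breiman, Meisel and Purcell [1], instance $s_i$ contributes

$$\sigma_i^{-m}K\!\left(\frac{\|v-s_i\|}{\sigma_i}\right),\qquad \sigma_i=\theta R_i, \tag{1}$$

where

1) $R_i$ is the distance from $s_i$ to its $k$-th nearest neighbor in the same class;
2) $\theta>0$ is a width factor common to all classes;
3) $K$ is the kernel, for example the Gaussian $K(u)=e^{-u^2/2}$.

Oyang, Ou, Hwang, Chen and Chang [13] replaced the exponent $m$ by a parameter $\alpha>0$. In their experiments they make the same replacement in the pilot estimate, so that the widths remain proportional to neighbor distances. Up to a common factor, the likelihood of class $j$ then takes the form

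$$L_j(v)=\sum_{i:\,y_i=j}R_i^{-\alpha}K\!\left(\frac{\|v-s_i\|}{\theta R_i}\right). \tag{2}$$

With the scaling used in the appendices of [13], their smoothing parameter $\beta$ corresponds to $\theta=\beta\sqrt\pi\,[(k+1)\Gamma(\alpha/2+1)]^{-1/\alpha}$. We use the $k$-th neighbor distance of their equation (6), and do not treat the averaged distance of their equation (7). We call the case $\alpha=m$ *conventional*.

In [13] the exponent is a means of improving accuracy when the classes have densities. Formula (2), however, mentions neither a density nor the dimension. It can be applied to data on a surface, on a fractal, or on a mixture of sets of different dimensions. This suggests a more basic question: does the classifier learn every distribution, and does the answer depend on relaxing the exponent?

This paper answers the question for atomless distributions in two settings. When $\alpha$ and $\theta$ are fixed and $k\to\infty$ with $k/n\to0$, we determine all continuous nonincreasing kernels and all exponents that work. For an integrable kernel the exponent must exceed $m$. When the kernel is Gaussian and the parameters are tuned on data, we show that the relaxed classifier can be made universally consistent, and that on problems with five classes the conventional one cannot.

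Section II reviews earlier work. Section III states the characterization and the impossibility theorems. Section IV gives a universally consistent implementation of the Gaussian classifier, and Section V concludes. The longer proofs are in the appendices.

## II. RELATED WORKS

Earlier consistency results fall into two categories. The first makes no assumption on the distribution and covers rules that smooth all classes in the same way. Stone [14] treated nearest neighbor rules, and Devroye and Krzyżak [8] treated kernel rules with a single width; see also [7]. These theorems do not apply to (2), because the width of an instance depends on its label and on the labels of its neighbors.

The second category covers variable kernels under the assumption that densities exist. The closest result is due to Devroye [5], who gave conditions under which variable kernel estimates, including that of [1], are $L_1$ consistent for every density. This yields consistent classification when every class has a density. Krzyżak [11] studied classification with variable kernel density estimates, and Devroye and Penrod [10] proved uniform convergence of the estimates. The known negative results concern accuracy. Terrell and Scott [15] showed that distant kernels can spoil the bias, and Devroye and Lugosi [9] showed that location-dependent widths cannot be tuned to within a constant factor of the best $L_1$ error. We know of no earlier result that decides universal consistency for (2), even when $\alpha=m$.

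Several of our tools come from this literature. Differentiation of general measures is used as in [3, 4]. Localization by a divergent integral of $\|v-z\|^{-m}$ is the idea behind the Hilbert kernel estimate [6]. Selection on a validation sample is standard [7]. Counterexamples built one scale at a time are familiar from nearest neighbor rules in infinite dimension [2].

## III. UNIVERSAL CONSISTENCY OF THE RELAXED MODEL

A *problem* is the law of a pair $(X,Y)$, where $Y$ takes finitely many values and the law $\mu$ of $X\in\mathbb R^m$ has no atoms. The latter condition makes all $R_i$ positive almost surely. Write $\eta_j(v)=P(Y=j\mid X=v)$ and $\mu_j=\eta_j\mu$. The training pairs are independent copies of $(X,Y)$.

A class with at most $k$ instances is given likelihood $0$. The prediction $\hat y(v)$ maximizes (2), with ties going to the smallest label. Its excess over the Bayes error is

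$$\mathcal E_n(\alpha,k,\theta)=\int\Big(\max_j\eta_j(v)-\eta_{\hat y(v)}(v)\Big)\,d\mu(v).$$

A classifier is *universally consistent* if $E[\mathcal E_n]\to0$ for every problem. Since (2) depends only on distances, a counterexample on the line is a counterexample in every dimension.

The first theorem settles the case of a fixed exponent and a fixed width factor.

**Theorem 1.** Let $K:[0,\infty)\to[0,\infty)$ be continuous and nonincreasing, with $K(0)>0$. Fix $\alpha,\theta>0$, and let $k=k_n$ satisfy $k_n\to\infty$ and $k_n/n\to0$. The classifier (2) is universally consistent on $\mathbb R^m$ if and only if

$$\alpha\ge m\quad\text{and}\quad H(u)=u^\alpha K(u)\ \text{is nondecreasing and bounded}. \tag{3}$$

If (3) fails, the classifier is inconsistent on a two-class problem.

*Proof.* See Appendix A. $\square$

The locally more frequent class has the narrower kernels. Monotonicity of $H$ says that narrowing a kernel never lowers its contribution, at any distance. Boundedness keeps very narrow kernels from dominating far away, and $\alpha\ge m$ makes the sum local.

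**Corollary 1.** In the setting of Theorem 1, if $K(\|\cdot\|)$ is integrable on $\mathbb R^m$, then universal consistency requires $\alpha>m$. For the Student kernel $K(u)=(1+u^2)^{-(m+\nu)/2}$ with $\nu>0$, it holds if and only if $\alpha=m+\nu$.

*Proof.* Condition (3) with $\alpha=m$ gives $K(u)\ge cu^{-m}$ for large $u$, which contradicts integrability. For the Student kernel, $H$ is bounded exactly when $\alpha\le m+\nu$, and nondecreasing exactly when $\alpha\ge m+\nu$. $\square$

For the rest of this section and in Section IV, $K$ is the Gaussian kernel. It violates (3) for every $\alpha$, so the next question is whether varying the parameters helps. The following lemma rules out a large range of them at once.

**Lemma 1.** Let $\bar k_n=o(n)$, $\Theta_n\ge1$ and $0<p\le1$. There exist an atomless probability measure $\lambda$ on $[0,1]$, a constant $c>0$ and a sequence $n_l\to\infty$ with the following property. Suppose that two classes of a problem have measures $\frac{2p}3\lambda$ and $\frac p3\lambda$, and that the other classes give no mass to $[0,1]$. Then, with probability tending to one along $n=n_l$,

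$$\mathcal E_n(\alpha,k,\theta)\ge c\quad\text{for all } \alpha\in[1/\Theta_n,\Theta_n],\ k\le\bar k_n,\ 0<\theta\le\Theta_n .$$

*Proof.* See Appendix B. $\square$

**Theorem 2.** For the Gaussian kernel and any deterministic sequence $(\alpha_n,k_n,\theta_n)$, the classifier (2) is inconsistent on some two-class problem.

*Proof.* If $k_n=o(n)$, apply Lemma 1 with $p=1$, $\bar k_n=k_n$ and $\Theta_n=\max(\alpha_n,1/\alpha_n,\theta_n)$. Otherwise, put classes 0 and 1 on disjoint intervals and give class 1 a positive probability smaller than $\limsup k_n/n$. Along a subsequence, with probability tending to one, class 1 is never predicted. $\square$

In Theorem 2 the bad problem depends on the schedule, so it does not exclude tuning on data. The next theorem does, as long as the exponent stays in a compact range.

**Theorem 3.** Let $K$ be Gaussian. For every $A\ge1$ there exist a five-class problem on a line segment and a constant $c>0$ such that, for infinitely many $n$, with probability at least $0.99$,

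$$\mathcal E_n(\alpha,k,\theta)\ge c\quad\text{simultaneously for all } \alpha\in[1/A,A],\ k\ge1,\ \theta>0 .$$

*Proof.* See Appendix C. $\square$

Taking $A=m$ shows that no method of choosing $k$ and $\theta$ makes the conventional Gaussian classifier universally consistent. This includes an oracle that sees both the sample and the true distribution.

## IV. IMPLEMENTATION WITH VALIDATED PARAMETERS

The obstruction in Theorem 3 disappears when the range of exponents grows with the sample. Construct the classifier (2) from $n$ training instances for every triple in

$$\{\alpha=1,\dots,n\}\times\{k=1,\dots,n\}\times\{\theta=1,\tfrac12,\dots,\tfrac1n\}. \tag{4}$$

Then select a triple with the fewest errors on an independent validation sample of size $n$.

**Theorem 4.** For the Gaussian kernel and every problem, the excess error of the selected classifier tends to zero almost surely.

*Proof.* See Appendix D. $\square$

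The procedure does not use the dimension. The proof also shows what a large exponent does. Widening a kernel increases the mass that it collects, and for an irregular distribution this increase can be abrupt. A rare class, which has wide kernels, can then outvote a frequent one. A large enough $\alpha$ offsets the increase outside a set of small probability.

Table 1 collects the results. They are asymptotic, and no experiments are reported here.

TABLE 1. CAN THE CLASSIFIER BE UNIVERSALLY CONSISTENT?

| Setting | Conventional ($\alpha=m$) | Relaxed |
|---|---|---|
| Integrable kernel, setting of Theorem 1 | No | Yes, exactly under (3) |
| Gaussian kernel, deterministic schedule | No | No |
| Gaussian kernel, parameters tuned on data | No (five classes) | Yes, with the grid (4) |

## V. CONCLUSION

The exponent introduced in [13] changes which distributions a variable kernel classifier can learn. In the setting of Theorem 1, an integrable kernel gives a universally consistent classifier only if the exponent equals the power of the kernel's tail, which is larger than the dimension. With the Gaussian kernel, validation over an unbounded range of exponents is universally consistent, and no tuning over a compact range is.

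The counterexamples for the Gaussian kernel are singular distributions, so they do not conflict with the classical results for densities. We have not determined whether two classes suffice in Theorem 3.

## APPENDIX A

Throughout the appendices, $d_i=\|v-s_i\|$ and $B(v,r)$ is a closed ball. We use two standard facts about a probability measure $\mu$ on $\mathbb R^m$ [4], [12, Ch. 2]. For a bounded Borel function $f$ and $\mu$-almost every $v$,

$$\lim_{r\to0}\frac{1}{\mu(B(v,r))}\int_{B(v,r)}f\,d\mu=f(v),\qquad \liminf_{r\to0}\frac{\mu(B(v,r))}{r^m}>0. \tag{5}$$

**Proof of Theorem 1.** Replacing $K$ by $K(\cdot/\theta)$, we may assume $\theta=1$. Put $\Phi(d,R)=R^{-\alpha}K(d/R)$, which equals $d^{-\alpha}H(d/R)$ for $d>0$. If $H$ is nondecreasing and bounded, then

$$\Phi\text{ is nonincreasing in }R,\qquad c(d+R)^{-\alpha}\le\Phi(d,R)\le C(d+R)^{-\alpha}. \tag{6}$$

*Sufficiency.* Consider any two classes, called 0 and 1. By dominated convergence, it suffices to show that $P(L_1(v)>L_0(v))\to1$ for almost every $v$ with $\eta_1(v)>\eta_0(v)$.

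For rationals $0<a<b$ and $r_0>0$, let $F$ be the set of $z$ with $\eta_0(z)\le a$ and $\eta_1(z)\ge b$ such that

$$\mu_0(B(z,r))\le a\mu(B(z,r)),\qquad \mu_1(B(z,r))\ge b\mu(B(z,r))\qquad\text{for all } r\le r_0 .$$

By (5), these countably many sets cover almost all the points in question. We may therefore fix $v\in F$ at which (5) holds with $f=1_F$. Replace $F$ by $F\cap B(v,r_0/2)$.

Put $t=2k/((a+b)n)$ and $\rho(z)=\inf\{r:\mu(B(z,r))\ge t\}$. The function $\rho$ is positive and 1-Lipschitz, and $\rho(v)\to0$. Hence $\rho\le r_0$ on $F$ for large $n$. Define

$$w(z)=\Phi(\|v-z\|,\rho(z)),\qquad W=n\int w\,d\mu .$$

By (6) and the Lipschitz property, $w(z)$ is within constant factors of $(\|v-z\|+\rho(v))^{-\alpha}$. Integrating over $B(v,\rho(v))$ gives $W\ge ck\sup w$.

For every Borel set $S$,

$$\int_S(\|v-z\|+\rho(v))^{-\alpha}d\mu(z)=\alpha\int_0^\infty\frac{\mu(S\cap B(v,r))}{(r+\rho(v))^{\alpha+1}}\,dr .$$

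For $S=\mathbb R^m$ this tends to infinity, by (5) and $\alpha\ge m$. Radii above any fixed positive number contribute a bounded amount. Since $v$ is a density point of $F$, it follows that $n\int_{F^c}w\,d\mu=o(W)$.

The two sums below have variance at most $W\sup w\le CW^2/k$. Therefore

$$\sum_{y_i=1,\ s_i\in F}w(s_i)\ge(b-o_P(1))W,\qquad \sum_{y_i=0,\ s_i\in F}w(s_i)\le(a+o_P(1))W .$$

Call an instance *exceptional* if it lies outside $F$, or has label 1 and $R_i>\rho(s_i)$, or has label 0 and $R_i<\rho(s_i)$. Here $R_i=\infty$ if the class has at most $k$ instances.

Given $s_i\in F$, the number of other class-1 instances in $B(s_i,\rho(s_i))$ is binomial with mean at least $(n-1)bt$. The number of other class-0 instances in the corresponding open ball has mean at most $nat$. These means lie on opposite sides of $k$ by fixed factors. So $s_i$ is exceptional with conditional probability at most $e^{-ck}$, and the sum of $w(s_i)$ over all exceptional instances is $o_P(W)$.

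With probability tending to one, the open ball of radius $\rho(v)$ about $v$ contains at most $k$ class-0 instances. Every class-0 instance then satisfies $d_i+R_i\ge\rho(v)$, because $B(v,d_i+R_i)$ contains $k+1$ of them. By (6), its contribution is at most $Cw(s_i)$. Use this bound for the exceptional class-0 instances, and the monotonicity in (6) for the nonexceptional instances of both classes. We obtain $L_1(v)\ge(b-o_P(1))W$ and $L_0(v)\le(a+o_P(1))W$, as required.

*Necessity.* We first describe a measure that repeats a given pattern. A pattern consists of finitely many sites $x_1,x_2,\dots\in\mathbb R$ with positive rational masses $w_1,w_2,\dots$ of sum $w$. Let $\phi$ be a step function on $[0,1)$ that takes the values $x_e$ on consecutive intervals of lengths $w_e/w$. Let $q$ be a common denominator of these lengths.

Since $n/k_n\to\infty$, we can choose integers $n_l$ and $N_l$ tending to infinity such that $qN_{l-1}$ divides $N_l$ and $n_l/(N_lk_{n_l})\to w$. With $U$ uniform on $[0,1)$, let $\lambda$ be the law of

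$$\sum_{l\ge1}\Big(D_l\lfloor N_lU\rfloor+\epsilon_l\,\phi(N_lU-\lfloor N_lU\rfloor)\Big).$$

Choose the positive numbers $D_1,\epsilon_1,D_2,\epsilon_2,\dots$ in this order, each sufficiently small. Then $\lambda$ is atomless and supported in $[-1,1]$. At level $l$ it consists of $N_l$ copies of the pattern scaled by $\epsilon_l$. The copies are at least $D_l/2$ apart, and each site has diameter $o(\epsilon_l)$. For $n=n_l$, site $e$ of each copy has mass $(1+o(1))w_ek/n$. Since $k\to\infty$, the class counts in any given copy are $1+o_P(1)$ times their means.

*Case 1: $H$ is unbounded.* Use sites 0 and 1, each of mass $4/3$. Let $\mu_0=\lambda/2$, and let $\mu_1$ be uniform on $[2,3]$ with mass $1/2$. With probability tending to one along $n_l$, some class-0 instance has $R_i\in[\epsilon_l/2,2\epsilon_l]$, and the class-1 instances are at least $n^{-3}$ apart. For $v\in[2,3]$ we then have

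$$L_0(v)\ge16^{-\alpha}H(8/\epsilon_l),\qquad L_1(v)\le K(0)\,n^{1+3\alpha}.$$

There are arbitrarily small choices of $\epsilon_l$ for which the first bound exceeds the second. With these choices, all of class 1 is misclassified.

*Case 2: $H$ is bounded and $H(u)>H(u')$ for some $0<u<u'$.* Let $\xi>0$ be a small rational number. Take $\mu=\lambda$ and the constant posterior $\eta_1=1/(2-3\xi)>1/2$. Use the four sites

$$0,\qquad 1/u',\qquad 1/u,\qquad -1,$$

with masses chosen so that the mean class-1 counts, divided by $k$, tend to

$$1-\xi,\qquad 2\xi,\qquad 10\xi,\qquad \xi/2 .$$

The class-0 means are $1-3\xi$ times these. We have

$$1-\xi/2<1<1+\xi,\qquad (1-3\xi)(1+3\xi/2)<1<(1-3\xi)(1+11\xi).$$

Hence, at site 0 of a given copy, $R_i/\epsilon_l$ tends in probability to $1/u'$ for class 1 and to $1/u$ for class 0, uniformly over the instances there. The other three sites together hold fewer than $k$ class-1 instances, so their radii are at least $(\min(1,1/u')-o(1))\epsilon_l$.

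Let $v$ lie in site $-1$ of this copy. The other copies contribute at most $n(2/D_l)^\alpha\sup H$, which is $o(\epsilon_l^{-\alpha})$ if $\epsilon_l$ is small enough. Thus

$$\epsilon_l^\alpha L_1(v)/k\le H(u')+C\xi+o_P(1),\qquad \epsilon_l^\alpha L_0(v)/k\ge(1-4\xi)H(u)-o_P(1),$$

with $C$ independent of $\xi$. For small $\xi$, class 0 wins with probability tending to one. The sites $-1$ have a fixed positive total mass, so the classifier is inconsistent.

*Case 3: $H$ is nondecreasing and bounded, and $\alpha<m$.* Let $\mu$ be uniform on the unit ball, with label 0 on $B(0,\epsilon)$ and label 1 elsewhere, where $\epsilon<1/2$. For $v\in B(0,\epsilon)$, (6) and the law of large numbers give

$$\limsup L_0(v)/n\le C\epsilon^{m-\alpha},\qquad\liminf L_1(v)/n\ge c$$

almost surely, with constants independent of $\epsilon$. For small $\epsilon$, class 0 is misclassified. $\square$

## APPENDIX B

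**Proof of Lemma 1.** Choose even integers $N_l$ recursively so that $n_l=N_1\cdots N_l$ satisfies $N_l\ge\sqrt{n_l}$ and $N_l\ge l\,\bar k_{n_l}$. For $n=n_l$ and $\Theta=\Theta_n$, choose $M=M_l\ge1$ so large that

$$M^{-1/\Theta}\sup_{u>0}(1+u)^\Theta e^{-u^2/(4\Theta^2)}<\frac1n,\qquad \sup_{u\ge M}(4u)^\Theta e^{-u^2/(4\Theta^2)}<\frac1n. \tag{7}$$

Put $\Lambda_0=N_0=1$ and $\Lambda_l=100M_l\Lambda_{l-1}^{N_{l-1}}$. Let $\lambda$ be the law of $\sum_{l\ge1}\Lambda_l^{-Z_l}$, where the $Z_l$ are independent and $Z_l$ is uniform on $\{1,\dots,N_l\}$.

Fix $l$. Prescribing $Z_1,\dots,Z_{l-1}$ defines a *chain*. Prescribing $Z_l$ as well defines a *site* of that chain, with *height* $h=\Lambda_l^{-Z_l}$. There are $n$ sites, each of $\lambda$-mass $1/n$. By the choice of the $\Lambda_l$, a site of height $h$ has the following properties.

- Its diameter is at most $h/50$.
- The lower sites of its chain lie in one interval of length $2h/\Lambda_l$, at distances between $h/2$ and $2h$ from its points.
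- All remaining sites are at distance at least $50Mh$.

Call the two classes *major* and *minor*. By the Chernoff bound and a union bound, with probability tending to one the lower $N_l/2$ sites of every chain contain more than $\bar k_n$ instances of each class.

Call a site in the upper half of a chain *lost* if it contains exactly one instance and that instance is minor. Each upper site is lost with probability tending to $pe^{-p}/3$. Changing one instance changes the number of lost sites by at most two. By the bounded differences inequality, with probability tending to one there are at least $c'n$ lost sites, for some $c'>0$. Neither event involves $(\alpha,k,\theta)$.

Let $v$ lie in a lost site of height $h$. The minor instance there has radius in $[h/2,2h]$, so

$$L_{\rm minor}(v)\ge(2h)^{-\alpha}e^{-1/(1250\theta^2)} .$$

A major instance has $d_i\ge h/2$ and $R_i\le d_i+2h$. Hence $u_i=d_i/R_i\ge1/5$. Its contribution, divided by $L_{\rm minor}(v)$, is therefore at most

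$$(2h/R_i)^\alpha e^{-u_i^2/(4\theta^2)}\le(2hu_i/d_i)^\alpha e^{-u_i^2/(4\Theta^2)} .$$

If the instance lies in a lower site of the same chain, then $R_i\le2h/\Lambda_l$, so $u_i\ge M$ and the second bound in (7) applies. Otherwise $2h/d_i\le1/M$ and the first bound applies. Each ratio is thus less than $1/n$, and $L_{\rm major}(v)<L_{\rm minor}(v)$. This gives $\mathcal E_n\ge c'p/3$. $\square$

## APPENDIX C

**Proof of Theorem 3.** We may assume that $A$ is an integer. In this proof, the constants $c,C,C_0$ depend only on $A$.

*The problem.* Let $b=3^{2A+8}$ and let $T\ge2$ be an integer. Starting from $[0,1]$, give each *cell* of length $\ell$ three children: its two end intervals of length $\ell/b$, and its central interval of length $\ell b^{-T}$. The children are at least $\ell/4$ apart. Write $Q^\circ$ for the central child of $Q$. Define $\gamma$ and $\delta$ by

$$2b^{-\gamma}+b^{-T\gamma}=1,\qquad \delta=b^{-T\gamma}.$$

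Then $2<b^\gamma<3$, so that $\log_b2<\gamma<1/(2A+8)$ and $\delta\le2^{-T}$.

Let $\kappa$ be the probability measure that gives mass $\ell^\gamma$ to each cell of length $\ell$. Every interval $I$ satisfies

$$\kappa(I)\le(4|I|)^\gamma . \tag{8}$$

Indeed, if $\kappa(I)>0$, then $I$ meets two children of the smallest cell containing $I\cap\operatorname{supp}\kappa$.

Let $\mathcal G=\{1,b^{-1},b^{-2},\dots\}$. For $g\in\mathcal G$, the cells of length $g$ are disjoint; call them $g$-cells. Let $O_g$ be the union of their central children, and let $E_g$ be the part of $\operatorname{supp}\kappa$ outside all $g$-cells. A point of $E_g$ lies in $O_{g'}$ for some $g'\in\{bg,\dots,b^{T-1}g\}$. Hence $\kappa(O_g)\le\delta$ and $\kappa(E_g)\le T\delta$.

The five classes are as follows.

- Classes 0 and 1 have measures $p_0\kappa$ and $p_1\kappa$, where $p_1=1/2$.
- Class 2 is uniform on $[2,3]$, with mass $p_2$.
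- Classes 3 and 4 share the remaining mass as in Lemma 1, translated to $[4,5]$. We take $\bar k_n=\sqrt n$. We take $\Theta_n\ge A$ so large that, with probability tending to one, the class-0 instances are at least $1/\Theta_n$ apart.

Below we choose $p_0<1/4$ small, then $T$ large with $T\delta\le1/100$, and then $p_2\le p_0/96$ small.

*The event.* Let $N_j(S)$ be the number of class-$j$ instances in $S$. For all large $n$ in the sequence of Lemma 1, with probability at least $0.99$, the conclusion of that lemma and the following statements hold together.

(a) For $j\le2$ and all intervals $I$, $\ \frac12n\mu_j(I)-\log^2n\le N_j(I)\le2n\mu_j(I)+\log^2n$.

(b) For $j\le1$ and all $g\in\mathcal G$ with $g^\gamma\ge1/n$, $\ N_j(E_g)\le2T\delta np_j$ and $N_j(O_g)\le2\delta np_j$.

(c) For all $g\in\mathcal G$ with $\nu=np_0g^\gamma\ge100$, at most $g^{-\gamma}/8$ of the $g$-cells contain fewer than $\nu/2$ class-0 instances.

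(d) Class-2 instances are at least $n^{-3}$ apart, and class-0 instances are at least $1/\Theta_n$ apart.

For (a), apply Bernstein's inequality to the intervals between the $n$-quantiles of each class. For (b), apply Hoeffding's inequality to $O(\log n)$ sets. By the Chernoff and Markov inequalities, (c) fails with probability at most $\sum_g8e^{-\nu/8}<0.001$. Statement (d) follows from a union bound over pairs and the choice of $\Theta_n$. The rest of the proof is deterministic.

*The radii.* Suppose $\sqrt n\le k\le3np_2$. For $j=0,1$, let $\rho_j$ be the smallest element of $\mathcal G$ with $np_j\rho_j^\gamma\ge4k$. Then $np_j\rho_j^\gamma<12k$. Call a class-$j$ instance *stray* if it lies in $E_{\rho_j}$. By (a) and (8), every class-$j$ instance satisfies

$$R_i\ge c\rho_j,\qquad\text{and}\qquad R_i\le\rho_j\ \text{ unless it is stray}. \tag{9}$$

We divide the parameters into five cases.

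*Case 1: $k>3np_2$.* Class 2 has at most $k$ instances and is never predicted. Hence $\mathcal E_n\ge p_2$.

*Case 2: $k\le\sqrt n$ and $\theta\le\Theta_n$.* Lemma 1 applies.

*Case 3: $k\le\sqrt n$ and $\theta>\Theta_n$.* Radii increase with $k$, so (9) with $\lceil\sqrt n\rceil$ neighbors gives a class-0 instance with $R_i\le n^{-A-7/2}$ for large $n$. By (d), $\theta R_i\ge1$. On $[2,3]$ we obtain

$$L_0\ge e^{-9/2}n^{(A+7/2)\alpha}>n^{(A+3)\alpha}\ge n^{1+3\alpha}\ge L_2 .$$

Hence $\mathcal E_n\ge p_2$.

*Case 4: $\sqrt n<k\le3np_2$ and $\theta\rho_0>1$.* At least $np_0/4$ class-0 instances are not stray, so (9) gives $L_0\ge cnp_0\rho_0^{-\alpha}$ on $[2,3]$. By (a), each class-2 radius is at least

$$\frac{k}{8np_2}\ge\frac{12k}{np_0}>\rho_0^\gamma\ge\rho_0 .$$

Thus $L_2\le3np_2\rho_0^{-\alpha}$. If $p_2/p_0$ is small enough, then again $\mathcal E_n\ge p_2$.

*Case 5: $\sqrt n<k\le3np_2$ and $\theta\rho_0\le1$.* Here we show that the wide kernels of class 0 reach across the gaps to many central children, while those of class 1 contribute little there.

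Let $g$ be the smallest element of $\mathcal G$ with $g\ge\theta\rho_0$ and $\nu=np_0g^\gamma\ge100$. Put $\tau=g/(\theta\rho_0)\ge1$. By minimality, either $\tau<b$ or $\nu<300$. For a class-1 instance and a $g$-cell $Q$, define

$$x_i=\frac{R_i}{\rho_0},\qquad u_i(Q)=\frac{\operatorname{dist}(s_i,Q^\circ)}{gx_i},\qquad S(Q)=\sum_{y_i=1}x_i^{-\alpha}e^{-u_i(Q)^2/4}.$$

If $s_i\notin Q^\circ$, then $\operatorname{dist}(s_i,Q^\circ)\ge g/4$. By (8), at most $C(r/g)^\gamma$ such cells have $\operatorname{dist}(s_i,Q^\circ)\le r$. Splitting $e^{-u^2/4}$ into two equal factors and summing over cells gives

$$\sum_QS(Q)\le\sum_{y_i=1}\Big(x_i^{-\alpha}1_{\{s_i\in O_g\}}+Cx_i^{\gamma-\alpha}e^{-1/(128x_i^2)}\Big).$$

Since $\gamma\le\alpha\le A$, the second term is at most $C\min(1,x_i^{2\gamma})$. Also $2p_0/3\le(\rho_1/\rho_0)^\gamma\le6p_0$. By (9), we have $x_i\ge cp_0^{1/\gamma}$ always, and $x_i^\gamma\le6p_0$ unless the instance is stray. Now (b) yields

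$$\sum_QS(Q)\le Cn\big(\delta p_0^{-A/\gamma}+p_0^2+T\delta\big)\le\varepsilon np_0=\varepsilon\nu g^{-\gamma}. \tag{10}$$

For any prescribed $\varepsilon>0$, the second inequality holds if we take $p_0$ small and then $T$ large. The value of $\varepsilon$ needed below depends only on $A$.

Call $Q$ *good* if $S(Q)\le8\varepsilon\nu$ and $Q$ contains at least $\nu/4$ class-0 instances that are not stray. There are at least $0.99g^{-\gamma}$ cells of length $g$. By (b), at most $0.08g^{-\gamma}$ of them contain more than $\nu/4$ stray class-0 instances. Together with (c) and (10), this leaves at least $g^{-\gamma}/2$ good cells.

Let $Q$ be good and $v\in Q^\circ$. Writing $u_i=u_i(Q)$ and using (9), we have

$$\rho_0^\alpha L_0(v)\ge\frac\nu4e^{-C_0\tau^2},\qquad \rho_0^\alpha L_1(v)\le\sum_{y_i=1}x_i^{-\alpha}e^{-\tau^2u_i^2/2}. \tag{11}$$

If $\tau<b$, the last sum is at most $8\varepsilon\nu$. So $L_0(v)>L_1(v)$ provided that $32\varepsilon<e^{-C_0b^2}$.

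If $\nu<300$, then $(g/\rho_0)^\gamma\le75/k$, so $g/\rho_0\to0$ uniformly in the parameters. We claim that $u_i^2\ge4C_0$ for every class-1 instance.

- If $x_i\le4$, the contrary would give $4^{-A}e^{-C_0}\le S(Q)\le2400\varepsilon$. This is false for small $\varepsilon$.
- Suppose $x_i>4$. Since $Q$ contains a class-0 instance that is not stray, $Q$ lies in a $\rho_0$-cell. By (a), that cell holds more than $k$ class-1 instances. Hence $R_i\le\operatorname{dist}(s_i,Q^\circ)+\rho_0$, and $u_i\ge3\rho_0/(4g)$. This proves the claim for large $n$.

The claim gives $\tau^2u_i^2/2\ge C_0\tau^2+u_i^2/4$. The sum in (11) is then at most $8\varepsilon\nu e^{-C_0\tau^2}$, and again $L_0(v)>L_1(v)$.

The central children of the good cells have total $\kappa$-mass at least $\delta/2$. Therefore $\mathcal E_n\ge(p_1-p_0)\delta/2$. All five cases give a positive lower bound independent of $n$ and of the parameters. $\square$

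## APPENDIX D

**Proof of Theorem 4.** The grid (4) has $n^3$ elements. By Hoeffding's inequality and the Borel–Cantelli lemma, the error of the selected classifier exceeds the best error on the grid by $o(1)$ almost surely.

Fix $\varepsilon>0$. It suffices to find $t\in(0,1)$, a positive integer $\alpha$ and a reciprocal integer $\theta$ such that

$$\limsup_n\mathcal E_n(\alpha,\lceil tn\rceil,\theta)\le4\varepsilon\quad\text{almost surely}.$$

We choose them in this order, ignoring classes of probability zero.

*Choice of $t$.* For $t$ smaller than every class probability, put

$$r_j(z)=\inf\{r:\mu_j(B(z,r))\ge t\}.$$

This function is 1-Lipschitz. Since $\mu$ has no atoms, there is $r_*>0$ with $\sup_z\mu(B(z,r_*))<t/2$, and so $r_j\ge r_*$.

By (5), for almost every $v$ and all sufficiently small $t$,

$$\eta_j(v)>\eta_{j'}(v)\quad\Longrightarrow\quad r_j(v)\le r_{j'}(v). \tag{12}$$

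Fix $t$ such that (12) holds outside a set of measure $\varepsilon$. We also require $t$ to be a continuity point of $t\mapsto r_j(z)$ for every $j$ and every $z\in\mathbb Q^m$, which excludes only countably many values. Then choose $J\ge1$ such that all $r_j(v)$ lie in $[1/J,J]$ outside another set of measure $\varepsilon$.

*The limiting likelihoods.* Let $k=\lceil tn\rceil$. Let $\hat r_j(z)$ be the $(k+1)$-th smallest distance from $z$ to the class-$j$ instances, so that $R_i=\hat r_{y_i}(s_i)$. Almost surely $\hat r_j\to r_j$ on $\mathbb Q^m$. The convergence is locally uniform, because all these functions are 1-Lipschitz. The uniform law of large numbers for balls gives $\hat r_j\ge r_*$ for large $n$. Weak convergence of the empirical measures now shows that, for fixed $\alpha$ and $\theta$, almost surely and for every $v$,

$$\frac{L_j(v)}n\to\ell_j(v)=\int r_j(z)^{-\alpha}\exp\!\Big(-\frac{\|v-z\|^2}{2\theta^2r_j(z)^2}\Big)\,d\mu_j(z). \tag{13}$$

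*Choice of $\alpha$.* Put $G(v,h)=\int e^{-\|v-z\|^2/(2h^2)}d\mu(z)$. Tile $\mathbb R^m$ by cubes $Q$ of diameter $h_0=\theta/(2J)$. For $v\in Q$ we have $G(v,h_0)\ge e^{-1/2}\mu(Q)$. Hence

$$\int\frac{G(v,4J\theta)}{G(v,h_0)}\,d\mu(v)\le e^{1/2}\sup_z\sum_Q\sup_{v\in Q}e^{-\|v-z\|^2/(32J^2\theta^2)}\le C(J,m).$$

By scaling, the constant does not depend on $\theta$. Fix an integer $\alpha\ge C(J,m)/\varepsilon$. For every $\theta$, the ratio in this integral is at most $\alpha$ outside a set $E_\theta$ of measure at most $\varepsilon$.

The inequality $u^2e^{-u^2/2}\le e^{-u^2/8}$ gives

$$\frac{\partial\log G(v,h)}{\partial\log h}\le\frac{G(v,2h)}{G(v,h)} .$$

Since $G$ increases with $h$, we conclude that for $v\notin E_\theta$,

$$h^{-\alpha}G(v,h)\ \text{ is nonincreasing on }\ [\theta/(2J),\,2J\theta]. \tag{14}$$

*Choice of $\theta$.* Fix $v$ outside the first two exceptional sets such that (5) holds for every $\eta_j$. Let $0<\xi<1/2$. On $B(v,\xi r_j(v))$, the ratio $r_j(z)/r_j(v)$ lies in $[1-\xi,1+\xi]$. Outside this ball, $\|v-z\|/r_j(z)\ge\xi/(1+\xi)$, so that region contributes $O(e^{-c/\theta^2})$ to (13).

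By (5), $G(v,h)\ge c(v)h^m$ for small $h$, so this contribution is negligible. Writing the Gaussian as a mixture of indicators of balls, (5) also gives

$$\int e^{-\|v-z\|^2/(2h^2)}d\mu_j(z)=(\eta_j(v)+o(1))\,G(v,h)\qquad(h\to0).$$

Let $j$ be a Bayes class at $v$, and let $\eta_{j'}(v)<\eta_j(v)$. As $\theta\to0$, these estimates yield

$$\ell_j(v)\ge(\eta_j(v)-o(1))\,[(1+\xi)r_j(v)]^{-\alpha}\,G\big(v,(1-\xi)\theta r_j(v)\big),$$

$$\ell_{j'}(v)\le(\eta_{j'}(v)+o(1))\,[(1-\xi)r_{j'}(v)]^{-\alpha}\,G\big(v,(1+\xi)\theta r_{j'}(v)\big).$$

Whenever $v\notin E_\theta$, (12) and (14) imply

$$\frac{\ell_{j'}(v)}{\ell_j(v)}\le\Big(\frac{1+\xi}{1-\xi}\Big)^{2\alpha}\Big(\frac{\eta_{j'}(v)}{\eta_j(v)}+o(1)\Big).$$

The right side is less than one if $\xi$, and then $\theta$, are small enough, depending on $v$.

By dominated convergence, we can therefore fix a reciprocal integer $\theta$ such that every maximizer of $\ell_j(v)$ is a Bayes class, except on the first two exceptional sets, on $E_\theta$, and on one further set of measure $\varepsilon$. By (13) and Fatou's lemma, $\limsup_n\mathcal E_n\le4\varepsilon$ almost surely. $\square$
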